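# Large Updates by Repeated Scaling: Degree Bounds for Second-Order Conic, Semidefinite and Hyperbolic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky improved the iteration bound of large-update interior-point methods (IPMs) for second-order conic optimization by changing the proximity and the search direction. We present a single IPM that can be compared with all such choices, instance by instance. It applies to strictly feasible second-order conic, semidefinite and hyperbolic problems with a nonempty bounded optimal set. It starts near the central path and works in exact real arithmetic.

For a problem with $m$ variables and a barrier polynomial of degree $r$, the method reduces the barrier parameter by a factor $e^L$ in $\mathcal O(\sqrt r\,L+\log m)$ iterations. If the same reduction can be made along $J$ algebraic arcs of degree at most $d$, on which the logarithmic proximity is at most $\tau$, then it needs at most $J\cdot\mathrm{poly}(d,m,r)(\tau+\log L)$ iterations. The arcs are not part of the input. This carries the near-optimality theorem of Allamigeon, Dadush, Loho, Natura and Végh from linear optimization to nonpolyhedral cones, at the price of a larger polynomial and the term $\log L$.

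Taking the central path itself as the arc gives a $C\log\log(1/\varepsilon)$ bound without strict complementarity or nondegeneracy. Here $\varepsilon$ is the relative accuracy, and $C$ depends only on the dimensions, in general exponentially.

**Keywords:** Second-Order Conic Optimization, Semidefinite Optimization, Hyperbolic Polynomial, Large-Update Interior-Point Method, Scaling, Algebraic Degree.

**AMS Subject Classification:** 90C51, 90C22, 90C25

## 1 Introduction

The second-order cone and the cone of positive semidefinite matrices are both cut out by a determinant, and this determinant has only real zeros on every line through an interior point. We take that property as our starting point.

Let $Q\subset\Re^m$ be a nonempty open convex set containing no line. Let $p$ be a polynomial of degree at most $r$ that is positive on $Q$ and vanishes on its boundary. We assume that for all $y\in Q$ and $h\in\Re^m$,

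$$p(y+th)=p(y)\prod_{i=1}^r\bigl(1+t\lambda_i(y,h)\bigr)\qquad\text{with real }\lambda_i(y,h). \tag{1}$$

The hyperbolic optimization problem is

$$\text{(HO)}\qquad \max\ \{b^Ty:\ y\in\overline Q\}.$$

Throughout, its optimal set is assumed to be nonempty and bounded.

The main examples come from the conic pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^*y+s=c,\ s\in K\}, \tag{2}$$

where $K$ is a product of second-order and semidefinite cones, $\langle x,s\rangle=\mathbf{Tr}(x\circ s)$, and $A$ is surjective. If both problems are strictly feasible, the second one has the form (HO) with $p(y)=\det(c-A^*y)$. We have $r=2N$ for second-order conic optimization (SOCO) with $N$ cones, and $r=n$ for semidefinite optimization (SDO) with matrices of order $n$. Linear optimization (LO) is a special case of both.

The function $F=-\log p$ is a self-concordant barrier with parameter $r$ [11]. For $\mu>0$, the function $f_\mu(y)=F(y)-b^Ty/\mu$ has a unique minimizer $y(\mu)$, and these minimizers form the central path. We define the logarithmic proximity and its neighborhoods by

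$$\Phi(y,\mu)=f_\mu(y)-f_\mu(y(\mu)),\qquad \mathcal N(\tau)=\{(y,\mu):\ y\in Q,\ \mu>0,\ \Phi(y,\mu)\le\tau\}.$$

The task of an IPM is to move from a point near $y(\mu_0)$ to a point near $y(\mu)$ for some $\mu\le\mu_f$. The choice $\mu_f=\varepsilon/(2r)$ gives accuracy $\varepsilon$. We write $L=\log(\mu_0/\mu_f)$ and assume $L\ge2$.

Small-update methods need $\mathcal O(\sqrt r\,L)$ iterations. Large-update methods are faster in practice, but their classical bound is $\mathcal O(rL)$. Peng, Roos and Terlaky [18] used self-regular proximities to lower this to $\mathcal O(\sqrt r\log r\cdot L)$ for SOCO. Later work has changed the direction and the neighborhood [1], or the barrier [23]. These bounds remain linear in $L$. They do not say how large the updates can be on a given problem, or whether one method can always find updates nearly that large.

For LO these questions have good answers. Vavasis and Ye [25] obtained a bound that depends only on the constraint matrix. Monteiro and Tsuchiya [14] showed that the classical predictor-corrector method satisfies such a bound with an additional term involving $\log L$. The work closest to ours is that of Allamigeon, Dadush, Loho, Natura and Végh [3], continued in [7]. Their iteration count is within a polynomial factor of the number of segments of any polygonal curve in a wide neighborhood of the central path.

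For nonpolyhedral cones the situation is less satisfactory. The superlinear convergence theorems of [12, 17] are local, and they require strict complementarity or a related regularity condition. In general, the central path of an SDO problem approaches its limit like a fractional power of $\mu$, and the exponent can be exponentially small [5]. Straight steps follow such a path poorly. For linear complementarity problems, where only square roots occur, this difficulty was overcome in [13, 24].

The aim of this paper is a comparison theorem for all problems (HO). We construct a method that keeps the small-update bound, up to an additive $\log m$, and has the following additional property. Whenever the range $[\mu_f,\mu_0]$ can be crossed inside $\mathcal N(\tau)$ along algebraic arcs of degrees $d_1,\dots,d_J$, the method needs

$$\mathcal O\Bigl(\sum_{i=1}^J d_i^3m^2r^{3/2}\bigl(d_i^3mr^2+r\tau+\log L\bigr)\Bigr) \tag{3}$$

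iterations. Each iteration solves one Newton system, in exact real arithmetic with square roots. The bound (3) improves on the small-update bound only when $L$ exceeds a polynomial in the other parameters. It has three consequences.

- Up to a factor $\mathrm{poly}(d,m,r)(\tau+\log L)$, the method is as fast as every feasible IPM that moves in $\mathcal N(\tau)$ along rational arcs of degree $d$. Self-regular neighborhoods, and the neighborhoods of all other self-concordant barriers, are contained in such sets $\mathcal N(\tau)$.
- Every problem (HO) is solved in $C\log L$ iterations, where $C$ is polynomial in $m$, $r$ and the degree of the central path.
- If (2) has a strictly complementary solution, the count is polynomial in the dimensions, in $\log L$, and in the logarithm of the condition number of that solution. No nondegeneracy is needed.

The idea comes from the treatment of scaling in [18, Section 3], where a scaling is selected separately at each iterate. We look instead at the change of scaling between two neighboring centers. This change is an affine map that takes one Dikin ellipsoid onto the next. The method applies this map many times, by repeated squaring. To show that the result is accurate, we prove that the scaled problem is almost independent of $\mu$ away from a few exceptional values.

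Triangular scalings and steps along orbits of the scaling group have appeared before, for example in [6] and [19]. Algebraic degree was used to bound the curvature of the central path in [8], and its rate of convergence in [5].

Section 2 collects facts about the barrier and compares neighborhoods. Section 3 studies the scaling along algebraic curves. Section 4 states the algorithm, proves (3) and derives the consequences. All constants hidden in $\mathcal O(\cdot)$ are absolute. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Preliminary Results on the Barrier and Its Proximity

### 2.1 Newton Steps

Let $H(y)=\nabla^2F(y)$. By (1),

$$\|h\|_y^2:=h^TH(y)h=\sum_i\lambda_i(y,h)^2.$$

This is a norm because $Q$ contains no line. We denote the dual norm by $\|\cdot\|_y^*$ and put $\delta(y,\mu)=\|\nabla f_\mu(y)\|_y^*$.

We use the following standard facts [16, Chapter 5]. They hold for every self-concordant barrier, with its parameter in place of $r$.

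**S.1** If $\rho=\|z-y\|_y<1$, then $z\in Q$ and

$$(1-\rho)^2H(y)\preceq H(z)\preceq(1-\rho)^{-2}H(y),\qquad F(z)\le F(y)+\nabla F(y)^T(z-y)-\rho-\log(1-\rho).$$

**S.2** If $\delta=\delta(y,\mu)<1$, then $\|y(\mu)-y\|_y\le\delta/(1-\delta)$. After a Newton step, $\delta$ is at most $\delta^2/(1-\delta)^2$.

**S.3** If $\rho=\|y-y(\mu)\|_{y(\mu)}<1$, then $\delta(y,\mu)\le\rho/(1-\rho)^2$.

**S.4** For $y,z\in Q$ we have $\|\nabla F(y)\|_y^*\le\sqrt r$ and $\nabla F(y)^T(z-y)\le r$. If $\delta(y,\mu)\le1/8$, then $b^Ty$ is within $2r\mu$ of the optimal value.

Define $\theta$ by $e^\theta=1+1/(20\sqrt r)$, so that $1/(21\sqrt r)\le\theta\le1/20$. From S.4 we get

$$\delta(y,e^{-\theta}\mu)\le\tfrac{21}{20}\,\delta(y,\mu)+\tfrac1{20}.$$

A *short step* replaces $\mu$ by $e^{-\theta}\mu$ and then takes one Newton step. By S.2 it preserves the condition $\delta\le1/8$. The same two inequalities give

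$$\|y(e^{-\theta}\mu)-y(\mu)\|_{y(\mu)}\le\tfrac1{19}. \tag{4}$$

### 2.2 The Wide Neighborhood

A move from $y$ to $z$ with $\|z-y\|_y\le1/2$ will be called a *link*. We write $\Gamma=2^{40\tau+2}$.

**Lemma 2.1** *Let $(y,\mu)\in\mathcal N(\tau)$. Then $y$ is joined to $y(\mu)$ by at most $40\tau+1$ links, and $\|b/\mu\|_y^*\le\Gamma\sqrt r$. Moreover, both $z=y(\mu)$ and $z=y(e^{-\theta}\mu)$ satisfy*

$$\|z-y\|_y\le\Gamma,\qquad \Gamma^{-2}H(y)\preceq H(z)\preceq\Gamma^2H(y),\qquad p(z)\ge\Gamma^{-r}p(y).$$

**Proof:** Suppose $\delta>1/4$. By S.1, a step of local length $1/5$ in the Newton direction lowers $f_\mu$ by at least $\frac1{20}+\frac15+\log\frac45>\frac1{40}$. After at most $40\tau$ such steps we therefore have $\delta\le1/4$. By S.2, one more link reaches $y(\mu)$, and by (4) a further link reaches $y(e^{-\theta}\mu)$.

A link changes local norms by a factor of at most 2. By (1), it multiplies $p$ by at least $2^{-r}$. This gives the three displayed bounds. Finally, $b/\mu=\nabla F(y(\mu))$, so the bound on $b/\mu$ follows from S.4. □

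Next we show that the usual neighborhoods lie inside sets $\mathcal N(\tau)$. For a strictly feasible pair of (2), let $v_1,\dots,v_r$ be the eigenvalues of the Nesterov–Todd scaled vector $v$. They satisfy

$$\sum_i v_i^2=\langle x,s\rangle/\mu,\qquad \prod_i v_i^2=\det(x)\det(s)/\mu^r.$$

A self-regular proximity [18] has the form $\Psi(v)=\sum_i\psi(v_i)$. All we need from its definition is that $\psi(1)=\psi'(1)=0$ and $\psi''(t)\ge\nu_1\max\{1,t^{-2}\}$ for some constant $\nu_1>0$.

Part (ii) below is the analogue of comparisons made for LO in [3, 4].

**Proposition 2.2**

*(i) For a strictly feasible solution $(x,y,s)$ of (2), one has $\Phi(y,\mu)\le\sum_i(v_i^2-1-2\log v_i)\le4\Psi(v)/\nu_1$.*

*(ii) Let $G$ be any self-concordant barrier for $Q$ with parameter $\vartheta$, and let $\Phi_G$ be the proximity defined with $G$ in place of $F$. Then*

$$\Phi(y,\mu)=\mathcal O\bigl((r+\vartheta)(\Phi_G(y,\mu)+\log(2r\vartheta))\bigr).$$

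**Proof:** (i) If $y'\in Q$ has slack $s'$, then

$$f_\mu(y')+\langle c,x\rangle/\mu=\langle x,s'\rangle/\mu-\log\det s'.$$

Over the whole interior of $K$, the right-hand side has minimal value $r+\log\det(x/\mu)$. This proves the first inequality. The second follows by comparing second derivatives, since $2+2t^{-2}\le4\psi''(t)/\nu_1$.

(ii) In this part, norms and links refer to $G$. The open unit ball of a local norm lies in $Q$, where $p\ne0$. Hence $|\lambda_i(z,h)|\le\|h\|_z$ for every $z\in Q$.

Now let $z$ be the $\mu$-center of $G$, and let $w\in Q$. Put $\rho=\|w-z\|_z$ and

$$a=b^T(z-w)/\mu=-\nabla G(z)^T(w-z)\ge-\vartheta.$$

Suppose that $\rho\ge\max\{2,4a\}$, and let $\varphi(t)=G(z+t(w-z)/\rho)$. Self-concordance gives $\varphi''(t)\ge(1+t)^{-2}$, so $\varphi'(1)\ge\frac12-\frac a\rho\ge\frac14$. By S.4, $\varphi'(1)(\rho-1)\le\vartheta$, and hence $\rho\le8\vartheta$. Thus $\rho\le8\vartheta+4\max\{a,0\}$ in all cases, and

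$$f_\mu(z)-f_\mu(w)\le r\log(1+\rho)-a\le\vartheta+r\log(9\vartheta+4r).$$

The first part of the proof of Lemma 2.1 applies to $G$. It joins $y$ to $z$ by at most $40\Phi_G+1$ links. Each link changes $F$ by at most $r$ and $G$ by at most $\sqrt\vartheta$. Therefore

$$f_\mu(y)-f_\mu(z)\le\Phi_G+(r+\sqrt\vartheta)(40\Phi_G+1).$$

Adding the two estimates with $w=y(\mu)$ completes the proof. □

## 3 Triangular Scaling along Algebraic Curves

### 3.1 Frames and Transitions

For a positive definite matrix $H$, there is a unique upper triangular matrix $R$ with positive diagonal such that $R^THR=I$. For $y\in\Re^m$ we define the *frame*

$$M(y,H)=\begin{pmatrix}R&y\\0&1\end{pmatrix}.$$

When $H=H(y)$, we write $R(y)$ and $M(y)$. Thus $M(y)$ represents an affine map from the unit ball onto the Dikin ellipsoid at $y$.

**Lemma 3.1** *Let $\rho\le1/4$. Suppose that $(z-y)^TH(z-y)\le\rho^2$ and $(1-\rho)^2H\preceq H'\preceq(1-\rho)^{-2}H$. Then $E=M(y,H)^{-1}M(z,H')$ satisfies*

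$$\|E\|,\ \|E^{-1}\|\le\frac{1+\rho}{1-\rho},\qquad \|E-I\|\le4\sqrt m\,\rho.$$

**Proof:** The upper blocks of $E$ are $U=R^{-1}R'$ and the vector $R^{-1}(z-y)$, which has norm at most $\rho$. The singular values of $U$ lie in $[1-\rho,(1-\rho)^{-1}]$. This gives the first claim, and it also gives $\|U-U^{-T}\|\le3\rho$.

The matrix $U$ is upper triangular with positive diagonal, and $U^{-T}$ is lower triangular. Since $|u-1|\le|u-u^{-1}|$ for $u>0$, we obtain

$$\|U-I\|_F\le\|U-U^{-T}\|_F\le3\sqrt m\,\rho.$$

The second claim follows. □

The *transition* at $\mu$ is the matrix

$$T(\mu)=M(y(\mu))^{-1}M(y(e^{-\theta}\mu)).$$

By (4), S.1 and Lemma 3.1,

$$\|T(\mu)\|\le\tfrac{10}9,\qquad\|T(\mu)^{-1}\|\le\tfrac{10}9. \tag{5}$$

The rest of this section shows that $T(\mu)$ is nearly constant over long ranges of $\mu$.

### 3.2 The Scaled Problem

For $y\in Q$ and $\mu>0$, let

$$\tilde p(h)=\frac{p(y+R(y)h)}{p(y)},\qquad \tilde b=\frac{R(y)^Tb}{\mu}.$$

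We denote by $\Xi(y,\mu)$ the vector that lists all coefficients of $\tilde p$ and all entries of $\tilde b$. This vector is used only in the analysis.

**Lemma 3.2** *If $(y,\mu)\in\mathcal N(\tau)$, then $\|\Xi(y,\mu)\|_\infty\le(2r)^r\Gamma$.*

**Proof:** For the entries of $\tilde b$, use Lemma 2.1. By (1), the homogeneous part of $\tilde p$ of degree $j$ is the $j$th elementary symmetric function of the numbers $\lambda_i(y,R(y)h)$. It is therefore at most $2^r$ in absolute value on the unit ball. For $j\ge1$, the polarization formula then bounds its coefficients by $j^j2^r$. The constant term is 1. □

The next lemma says that the scaled data determine the transition in a stable way, even at a point far from the central path.

**Lemma 3.3** *There is a number $\Lambda$, depending only on $m$, $r$ and $\tau$, with $\log\Lambda=\mathcal O(r(\tau+\log(2mr)))$, such that all $(y,\mu),(y',\mu')\in\mathcal N(\tau)$ satisfy*

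$$\|T(\mu)-T(\mu')\|\le\Lambda\,\|\Xi(y,\mu)-\Xi(y',\mu')\|_\infty.$$

**Proof:** Call a quantity *moderate* if it is at most $\exp(\mathcal O(r(\tau+\log(2mr))))$. Let $\eta=\|\Xi(y,\mu)-\Xi(y',\mu')\|_\infty$. In view of (5), we may assume that $\eta$ is smaller than the reciprocal of a moderate quantity of our choice. Primes will mark objects that belong to $(y',\mu')$.

Fix $\zeta\in\{1,e^\theta\}$ and write $y(\mu/\zeta)=y+R(y)h_\zeta$. Then $h_\zeta$ minimizes $-\log\tilde p(h)-\zeta\tilde b^Th$ on the scaled domain. Let $H_\zeta$ be the Hessian of this function at $h_\zeta$. The upper triangular matrices with positive diagonal form a group, so

$$M(h_\zeta,H_\zeta)=M(y)^{-1}M(y(\mu/\zeta)).$$

Consequently,

$$T(\mu)=M(h_1,H_1)^{-1}M(h_{e^\theta},H_{e^\theta}). \tag{6}$$

By Lemma 2.1, we have $\|h_\zeta\|\le\Gamma$ and $\tilde p(h_\zeta)\ge\Gamma^{-r}$, and the eigenvalues of $H_\zeta$ lie in $[\Gamma^{-2},\Gamma^2]$. Since $-\log\tilde p$ is convex, $\tilde p\ge\Gamma^{-r}$ on the whole segment $[0,h_\zeta]$.

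The polynomials $\tilde p$ and $\tilde p'$ have at most $(m+1)^r$ terms. By Lemma 3.2, their values, gradients and Hessians on this segment are moderate, and they differ by at most a moderate multiple of $\eta$. In particular, $\tilde p'>0$ on the segment. Hence $h_\zeta$ also lies in the second scaled domain.

Consider the second objective $-\log\tilde p'(h)-\zeta\tilde b'^Th$ at the point $h_\zeta$. Its gradient and Hessian differ from $0$ and $H_\zeta$ by at most a moderate multiple of $\eta$. We apply S.2 and then S.1 to this function. This gives a number $\rho$, at most a moderate multiple of $\eta$, such that

$$(h'_\zeta-h_\zeta)^TH_\zeta(h'_\zeta-h_\zeta)\le\rho^2,\qquad(1-\rho)^2H_\zeta\preceq H'_\zeta\preceq(1-\rho)^{-2}H_\zeta.$$

By Lemma 3.1, $M(h'_\zeta,H'_\zeta)=M(h_\zeta,H_\zeta)E_\zeta$ with $\|E_\zeta-I\|\le4\sqrt m\,\rho$. Now (6) gives $T(\mu')=E_1^{-1}T(\mu)E_{e^\theta}$, and the lemma follows from (5). □

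### 3.3 Bounded Algebraic Functions

An algebraic function that stays bounded over many orders of magnitude, and has no singularities of those magnitudes, is almost constant in the middle of the range. Growth estimates of this type are classical (see, for example, [22]). We need a version that does not depend on the coefficients of the defining equation, so we give a proof.

**Lemma 3.4** *Let $1\le\omega\le g\le D$ be integers. Let $f$ be holomorphic in the strip $a<\operatorname{Re}t<a'$, with period $2\pi\mathrm i\,\omega$. Suppose that $|f|\le B$ on the real interval $(a,a')$. Suppose also that $P(e^{-t},f(t))=0$, where $P$ is a nonzero polynomial of degree at most $D$ in its first variable and at most $g$ in its second. Then there is a constant $f_0$ such that*

$$|f(t)-f_0|\le B\exp\Bigl(\mathcal O(g^2D)-\frac{\min\{t-a,\ a'-t\}}{g}\Bigr),\qquad t\in(a,a').$$

**Proof:** We may assume $f\not\equiv0$. Write $P(\xi,w)=\sum_jc_j(\xi)w^j$, omitting the terms with $c_j\equiv0$. After division by a power of $w$, the term $c_0$ is present.

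Call a real number $u$ *regular* if $\bigl|u+\log|\xi_0|\bigr|\ge1$ for every nonzero root $\xi_0$ of every $c_j$. The other real numbers form a set of measure at most $2(g+1)D\le4gD$.

Let $u\in(a,a')$ be regular. On the circle $|\xi|=e^{-u}$, each linear factor of $c_j$ varies in modulus by a factor of at most $(e+1)/(e-1)<3$. So on the line $\operatorname{Re}t=u$, the value $|c_j(e^{-t})|$ is within a factor $3^D$ of $|c_j(e^{-u})|$, which is nonzero. Since $c_0$ does not vanish on this line, neither does $f$.

In the vanishing sum $\sum_jc_jf^j$, the largest term is at most $g$ times the second largest. Hence, at every point of the line, $\log|f|$ lies within $\log g+2D\log3\le4D$ of one of the numbers

$$\frac{\log|c_j(e^{-u})|-\log|c_i(e^{-u})|}{i-j},\qquad i>j.$$

There are at most $g^2$ such numbers. The line is connected and $|f(u)|\le B$. We conclude that

$$|f|\le B':=Be^{8g^2D}\qquad\text{on the line }\operatorname{Re}t=u.$$

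If $a'-a\le10gD$, the lemma holds with $f_0=0$. Otherwise, choose regular numbers $u_1\in(a,a+5gD)$ and $u_2\in(a'-5gD,a')$. By periodicity, $f$ has a Laurent expansion

$$f(t)=\sum_{j\in\mathbb Z}f_je^{jt/\omega}.$$

Cauchy's estimate gives $|f_j|e^{ju_i/\omega}\le B'$ for $i=1,2$. Put $\Delta=\min\{t-u_1,u_2-t\}$. If $\Delta\ge1$, summing two geometric series gives

$$|f(t)-f_0|\le\frac{2B'e^{-\Delta/\omega}}{1-e^{-1/\omega}}\le4gB'e^{-\Delta/g}.$$

If $\Delta<1$, we use $|f(t)-f_0|\le2B'$. Since $\Delta\ge\min\{t-a,a'-t\}-5gD$, the claim follows in both cases. □

### 3.4 Transitions along an Arc

**Definition 3.5** *An arc of degree $d$ in $\mathcal N(\tau)$ is a continuous map $\gamma:[\mu',\mu'']\to Q$, with $0<\mu'<\mu''$, whose graph $\{(\gamma(\mu),\mu)\}$ lies both in $\mathcal N(\tau)$ and in an irreducible algebraic curve $\mathcal C\subset\mathbb C^{m+1}$ of degree at most $d$.*

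From now on we use the variable $t=\log(\mu_0/\mu)$.

**Proposition 3.6** *Suppose that an arc of degree $d$ in $\mathcal N(\tau)$ exists over the $t$-interval $\mathcal I$. Then there are a finite set $\Sigma\subset\mathcal I$, containing the end points of $\mathcal I$, and a number $W$, with*

$$|\Sigma|=\mathcal O(d^2m^2r),\qquad W=\mathcal O(d^3mr^2+r\tau),$$

*for which the following holds. If the interval $[t,t']\subset\mathcal I$ has distance at least $\Delta>0$ from $\Sigma$, then*

$$\|T(\mu_0e^{-t})-T(\mu_0e^{-t'})\|\le e^{W-\Delta/(2d)}.$$

**Proof:** We begin with the algebraic form of $\Xi$. The matrix $\hat H=p^2H=\nabla p\nabla p^T-p\nabla^2p$ has polynomial entries of degree at most $2r$. Let $\pi_j$ be its leading principal minor of order $j$, with $\pi_0=1$. Let $u_j$ be the last column of the adjugate of its leading $j\times j$ block, padded with zeros. Then $u_i^T\hat Hu_j=0$ for $i\ne j$, and $u_j^T\hat Hu_j=\pi_{j-1}\pi_j$. So the $j$th column of $R(y)$ is

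$$\frac{p\,u_j}{\sqrt{\pi_{j-1}\pi_j}}.$$

It follows that each entry $f$ of $\Xi$ is a rational function of $(y,\mu)$ times a product of square roots of the $\pi_j$. Its denominator involves only $p$, $\mu$ and the $\pi_j$. Since $\deg p\le r$, the square $f^2$ is a quotient of polynomials of degree $\mathcal O(mr^2)$.

Next we choose $\Sigma$. Outside $\mathcal O(d^2)$ complex values of $\mu$, the projection of $\mathcal C$ to the $\mu$-plane is an unramified holomorphic covering with at most $d$ sheets. To see this, take a generic linear form in $y$. It separates the points of a generic fiber, and it has a pole wherever $y$ has one. Together with $\mu$, it satisfies an irreducible equation of degree at most $d$. It then suffices to exclude the zeros of the leading coefficient and of the discriminant of this equation.

The polynomial $p\,\pi_1\cdots\pi_m$ has degree at most $3m^2r$ and is positive on the arc. By Bézout's theorem it has at most $3dm^2r$ zeros on $\mathcal C$. We exclude their $\mu$-coordinates as well. Let $\Sigma$ consist of the end points of $\mathcal I$ and of those numbers $\log(\mu_0/|\mu|)$, with $\mu\ne0$ excluded, that lie in $\mathcal I$.

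Let $a<a'$ be consecutive points of $\Sigma$. The strip $a<\operatorname{Re}t<a'$ is simply connected. Hence $t\mapsto(\gamma(\mu_0e^{-t}),\mu_0e^{-t})$ extends to a holomorphic map from the strip into $\mathcal C$. The covering has at most $d$ sheets, so this map has period $2\pi\mathrm i\,\omega_0$ for some integer $\omega_0\le d$. Neither $p$ nor any $\pi_j$ vanishes on its image. Therefore every entry $f$ of $\Xi$ extends holomorphically to the strip, with period $2\pi\mathrm i\cdot2\omega_0$.

Suppose that $f$ is not constant. As maps from $\mathcal C$ to the Riemann sphere, $\mu$ has degree at most $d$ and $f^2$ has degree $\mathcal O(dmr^2)$. They therefore satisfy a polynomial relation of degree $\mathcal O(dmr^2)$ in $\mu$ and of degree at most $d$ in $f^2$. So Lemma 3.4 applies with

$$g=2d,\qquad D=\mathcal O(dmr^2),\qquad B=(2r)^r\Gamma,$$

where the value of $B$ comes from Lemma 3.2.

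The strip and these constants are the same for all entries of $\Xi$. Hence the values of $\Xi$ on the arc at $t$ and $t'$ differ, in the maximum norm, by at most

$$2B\exp\bigl(\mathcal O(d^3mr^2)-\Delta/(2d)\bigr).$$

Lemma 3.3 completes the proof. □

Note that the conclusion concerns the central path only. The arc is needed to prove it, but plays no part in the algorithm.

## 4 A Large-Update Algorithm Based on Repeated Scaling

### 4.1 The Algorithm

Put $\mu_k=e^{-k\theta}\mu_0$, $y_k=y(\mu_k)$ and $T_k=T(\mu_k)$. Then

$$M(y_{k+\ell})=M(y_k)\,T_kT_{k+1}\cdots T_{k+\ell-1}. \tag{7}$$

The algorithm keeps approximations $z$ and $z'$ of two consecutive centers, and replaces the product in (7) by a power. It tests the predicted points before accepting them. The trial length $\ell$ is doubled after a success and halved after a failure.

---

**Repeated Scaling Algorithm**

**Input:** parameters $\mu_0>\mu_f>0$, and a point $z\in Q$ with $\delta(z,\mu_0)\le1/8$.

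Set $k:=0$, $\ell_0:=\lceil\log_2m\rceil+8$ and $\ell:=\ell_0$. Obtain $z'$ from $z$ by a short step.

**while** $\mu_k>\mu_f$ **do**

1. Apply Newton steps until $\delta(z,\mu_k)$ and $\delta(z',\mu_{k+1})$ are at most $2^{-5\ell}$.
2. Set $T:=M(z)^{-1}M(z')$. Let $(\hat z;1)$ and $(\hat z';1)$ be the last columns of $M(z)T^\ell$ and $M(z)T^{\ell+1}$.
3. Perform the first of the following actions that applies.
   - *Large update.* If $\hat z,\hat z'\in Q$, and both $\delta(\hat z,\mu_{k+\ell})$ and $\delta(\hat z',\mu_{k+\ell+1})$ are at most $2^{-\ell}$, set $(z,z'):=(\hat z,\hat z')$, $k:=k+\ell$ and $\ell:=2\ell$.
   - *Halving.* If $\ell>\ell_0$, set $\ell:=\ell/2$.
   - *Fallback.* Take $\ell_0$ short steps from $z'$, let $z,z'$ be the last two points, and set $k:=k+\ell_0$.

**Output:** $z$.

---

**Remark 4.1** By an *iteration* we mean the work at one point: testing whether it lies in $Q$, forming $\nabla F$ and $H$, and solving the Newton system by a Cholesky factorization. This factorization also supplies the frame. The only other work is in step 2, which takes $\mathcal O(m^3\log\ell)$ arithmetic operations by repeated squaring. Since $\ell\le\ell_0+2k$, we always have $\ell=\mathcal O(\log m+\sqrt r\,L)$. On termination $\delta(z,\mu_k)\le1/8$, so by S.4 the output is within $2r\mu_f$ of optimality.

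### 4.2 Complexity of the Algorithm

We first show that a trial succeeds when the transitions are nearly constant.

**Lemma 4.2** *Suppose that a pass of the loop starts with the values $k$ and $\ell$, and that $\|T_{k+j}-T_k\|\le2^{-4\ell}$ for $0\le j\le\ell$. Then the pass makes a large update.*

**Proof:** After step 1, S.1 and S.2 give $\|z-y_k\|_{y_k}\le2^{1-5\ell}$. The same bound holds for $z'$ and $y_{k+1}$. Put

$$E=M(y_k)^{-1}M(z),\qquad E'=M(y_{k+1})^{-1}M(z').$$

Since $2^\ell\ge256m$, Lemma 3.1 shows that $E$ and $E'$ are within $2^{-4\ell-5}$ of $I$. We have $T=E^{-1}T_kE'$, so (5) gives $\|T-T_k\|\le2^{-4\ell}$. It follows that

$$\|T\|,\ \|E\|\le\tfrac98,\qquad\|T-T_{k+j}\|\le2^{1-4\ell}\quad(0\le j\le\ell).$$

Let $i\in\{\ell,\ell+1\}$ and $P=T_k\cdots T_{k+i-1}$. Replacing one factor at a time, we find

$$\|ET^i-P\|\le(i+1)(9/8)^i\,2^{1-4\ell}.$$

By (5) and (7), and because $\ell\ge8$,

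$$\|M(y_{k+i})^{-1}M(z)T^i-I\|=\|P^{-1}(ET^i-P)\|\le(i+1)(5/4)^i\,2^{1-4\ell}\le2^{-2\ell}.$$

The last column of this matrix shows that the predicted point is within $2^{-2\ell}$ of $y_{k+i}$, in the local norm at $y_{k+i}$. By S.1 and S.3, it passes the test in step 3. □

We can now prove the main result.

**Theorem 4.3** *Let (HO) satisfy the assumptions of Section 1, let $L=\log(\mu_0/\mu_f)\ge2$, and let the starting point satisfy $\delta(z,\mu_0)\le1/8$. Then, in exact arithmetic, the following statements hold.*

*(i) The algorithm stops after $\mathcal O(\sqrt r\,L+\log m)$ iterations.*

*(ii) Let $\tau\ge0$, and suppose that $[\mu_f,\mu_0]$ is covered by the intervals of arcs of degrees $d_1,\dots,d_J$ in $\mathcal N(\tau)$. Then the number of iterations is*

$$\mathcal O\Bigl(\sum_{i=1}^J d_i^3m^2r^{3/2}\bigl(d_i^3mr^2+r\tau+\log L\bigr)\Bigr).$$

**Proof:** By S.2, a Newton step with $\delta\le1/4$ at least squares the quantity $2\delta$. Hence step 1 needs at most four Newton steps per point after a large update, and none after a halving. At the start and after a fallback it needs $\mathcal O(\log\ell_0)$ steps. There are no more halvings than large updates.

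Apart from the start, we may therefore charge $\mathcal O(1)$ iterations to each large update and $\mathcal O(\ell_0)$ iterations to each fallback. We call these two actions *advances*. Each advance raises $k$ by at least $\ell_0$, and the loop ends once $k\ge L/\theta$. This proves (i).

For (ii), shorten or discard arcs until their $t$-intervals $\mathcal I_i$ partition $[0,L]$. Let $\Sigma_i$ and $W_i$ be given by Proposition 3.6. We may assume $W_i\ge\ell_0$. For $t\in\mathcal I_i$, put

$$\Delta(t)=\operatorname{dist}(t,\Sigma_i),\qquad\bar\ell(t)=\max\Bigl\{0,\ \frac{\Delta(t)}{16d_i}-W_i\Bigr\}.$$

For $t>L$, put $\bar\ell(t)=0$. The function $\bar\ell$ is Lipschitz with constant 1.

We claim that every pass with $\ell\le\bar\ell(k\theta)$ makes a large update. Indeed, let $\Delta=\Delta(k\theta)$. Then $\ell\theta\le\Delta/2$, so the interval $[k\theta,(k+\ell)\theta]$ has distance at least $\Delta/2$ from $\Sigma_i$. For $0\le j\le\ell$, Proposition 3.6 gives

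$$\|T_{k+j}-T_k\|\le e^{W_i-\Delta/(4d_i)}\le e^{-4\ell}.$$

The claim now follows from Lemma 4.2.

Next we show by induction that every pass starts with

$$\bar\ell(k\theta)\le2\ell. \tag{8}$$

This holds initially, because $\bar\ell(0)=0$. After a large update of length $\ell$, the left-hand side is at most $3\ell$ and the right-hand side is $4\ell$. If the trial fails, then $\bar\ell(k\theta)<\ell$ by the claim. So a halving preserves (8). After a fallback the left-hand side is at most $2\ell_0$, so a fallback preserves (8) as well.

It remains to count the advances that start in $\mathcal I_i$. We drop the index $i$.

Consider first the advances that start at a point with $\Delta(t)\le32dW$. These points lie in $|\Sigma|$ intervals of length at most $64dW$. Each advance moves $t$ by at least $\ell_0\theta$ and costs $\mathcal O(\ell_0)$ iterations. Their total cost is therefore $\mathcal O(|\Sigma|\,dW/\theta)$.

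At all other points, $\bar\ell(t)\ge\Delta(t)/(32d)\ge\ell_0$, so no fallback occurs. By (8), a large update from such a point increases $t$ by at least $\theta\Delta(t)/(64d)$. For each $j$, the points with $2^j\le\Delta(t)<2^{j+1}$ lie in at most $2|\Sigma|$ intervals of length at most $2^j$. Only $\mathcal O(d/\theta)$ large updates start in each of these intervals. Since $1\le\Delta(t)\le L$, there are $\mathcal O(\log L)$ relevant values of $j$.

The total for this arc is thus $\mathcal O\bigl(|\Sigma|\,d\sqrt r\,(W+\log L)\bigr)$. Inserting the bounds on $|\Sigma|$ and $W$, and summing over the arcs, proves (ii). □

### 4.3 Consequences

We first compare the algorithm with other IPMs. By a *rational step of degree $d$* we mean a curve $(y(\alpha),\mu(\alpha))$, $0\le\alpha\le1$, whose coordinates are quotients of polynomials of degree at most $d$ with a common denominator. An ordinary line search has degree 1, and so does an update of $\mu$ with $y$ fixed. A Taylor predictor of order $d$ in $\mu$ has degree $d$.

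**Corollary 4.4** *If some method passes from $\mu_0$ to $\mu_f$ by $J$ consecutive rational steps of degree $d$ inside $\mathcal N(\tau)$, then the Repeated Scaling Algorithm needs at most $J\cdot\mathrm{poly}(d,m,r)(\tau+\log L)$ iterations on the same problem.*

**Proof:** Discard the steps on which $\mu$ is constant. Each remaining step lies on an irreducible curve of degree at most $d$, and it splits into at most $2d$ pieces on which $\mu$ is strictly monotone. These pieces are arcs, and their intervals cover $[\mu_f,\mu_0]$. Now apply Theorem 4.3. □

By Proposition 2.2, the other method may measure proximity with any self-regular function or with any self-concordant barrier. It may also choose its directions and step sizes with unlimited computation.

There is no comparable bound in the opposite direction. The following example uses the familiar slow convergence of straight steps in the absence of strict complementarity [15].

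**Example 4.5** Consider the SOCO problem of minimizing $y_1$ subject to $y_1\ge y_2^2$ and $y_2\ge0$, with $p=(y_1-y_2^2)y_2$. Here the subscripts denote coordinates. The central path is $(3\mu/2,\sqrt{\mu/2})$, which has degree 2. So the algorithm needs $\mathcal O(\log L)$ iterations.

A link changes $y_2$ by a factor of at most 2. Hence $y_2/\sqrt{\mu/2}\in[\Gamma^{-1},\Gamma]$ throughout $\mathcal N(\tau)$. Take a segment in $\mathcal N(\tau)$ with end values $\mu'<\mu''$. At $\mu=\sqrt{\mu'\mu''}$, linear interpolation gives $y_2\le2\Gamma\sqrt{\mu'/2}$. Together with the lower bound on $y_2$, this forces $\mu''/\mu'\le16\Gamma^8$. Every method that takes straight steps in $\mathcal N(\tau)$ therefore needs $\Omega(L/(\tau+1))$ of them.

Next we take the central path itself as the arc.

**Corollary 4.6** *Under the assumptions of Theorem 4.3, the algorithm needs at most $C\log L$ iterations, where*

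- *$C=(2r)^{\mathcal O(m)}$ for every problem (HO);*
- *$C=2^{\mathcal O(n^2)}$ for SDO with matrices of order $n$;*
- *$C=(2m)^{\mathcal O(N)}$ for SOCO with $N$ cones of arbitrary dimensions.*

*In each case $C$ is independent of the numerical data.*

**Proof:** By Theorem 4.3 with $\tau=0$, it suffices to bound the degree of the central path. We use Bézout's inequality in its ordinary and bihomogeneous forms [9].

In general, the path satisfies the $m$ equations $\mu\nabla p(y)+p(y)b=0$, which have degree at most $r$. On the path, their Jacobian with respect to $y$ is $-\mu pH$, which is nonsingular. So the path lies in one irreducible component of dimension one, and this component has degree at most $r^m$.

For SDO, we add the primal matrix $X$ as a variable. We use the linear feasibility equations together with the $n(n+1)/2$ quadratic equations $XS+SX=2\mu I$. On the path, the linearization of the latter at fixed $\mu$ reads $\Delta X=-\mu S^{-1}\Delta S\,S^{-1}$. Since $\langle\Delta X,\Delta S\rangle=0$, the Jacobian is nonsingular. The component therefore has degree at most $2^{n(n+1)/2}$, and projection to $(y,\mu)$ does not increase the degree.

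For SOCO, write $p=p_1\cdots p_N$ with $\deg p_j\le2$, and put $w_j=\mu/p_j(y)$. The path lifts to a one-dimensional component of the system

$$\sum_jw_j\nabla p_j(y)+b=0,\qquad w_jp_j(y)=\mu\quad(j=1,\dots,N).$$

A generic hyperplane in $(y,\mu)$ expresses $\mu$ as an affine function of $y$. Substituting this leaves $m$ equations of bidegree $(1,1)$ and $N$ equations of bidegree $(2,1)$ in $(y,w)$. Such a system has at most $2^N\binom{m+N}N\le(2m+2)^N$ isolated solutions, and this number bounds the degree. □

Bounds of similar order are known for the algorithms of real algebraic geometry [10, 20, 21]. In Corollary 4.6 they are attained by a path-following method that also satisfies the polynomial bound of Theorem 4.3(i).

Finally, a single straight segment is enough when there is a strictly complementary solution.

**Corollary 4.7** *Scale (2) so that $\mu_0=1$ and its $\mu_0$-center is $x=s=\tilde e$, the identity element. Suppose that some optimal pair satisfies $x^*+s^*\succeq_K\tilde e/\kappa$. Then the algorithm needs at most $\mathrm{poly}(m,r)(\log\kappa+\log L)$ iterations.*

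**Proof:** Since $x^*-\tilde e$ and $s^*-\tilde e$ are orthogonal, $\mathbf{Tr}(x^*+s^*)=r$. In particular $\kappa\ge1$. For $0<\mu\le1$, let

$$x=\mu\tilde e+(1-\mu)x^*,\qquad s=\mu\tilde e+(1-\mu)s^*.$$

These points are strictly feasible and have a common Jordan frame. So the numbers $v_i^2$ are the eigenvalues of $\mu\tilde e+(1-\mu)(x^*+s^*)$. They sum to $r$, and each is at least $1/\kappa$. By Proposition 2.2(i), the dual points form an arc of degree 1 in $\mathcal N(r\log\kappa)$. Now apply Theorem 4.3. □

We close with the limits of these results. They count iterations in exact arithmetic, and we make no claim about bit complexity or practical speed. The exponents in (3) have not been optimized. For LO with straight segments, the theorem of [3] is sharper than ours.

We also do not prove a worst-case bound for SDO that is polynomial in $n$ and $\log L$. Corollary 4.4 with straight steps cannot provide one, since already in LO a polygonal curve in the wide neighborhood may need exponentially many segments [2]. Theorem 4.3 does give such a bound for every class of problems on which polynomially many arcs of polynomial degree exist in a neighborhood of polynomial width. To apply it, one has only to prove that the arcs exist.
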